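# Width and Warm-up Complexity of Self-Correcting Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2025) showed that one Transformer with verifier feedback can run an online learner over $K$ expert Transformers of width $d$. Their model has width $O(Kd+\log N_{\max})$ on transcripts of length at most $N_{\max}$. It covers attention-only experts and needs a position encoder that inspects the preceding tokens. We show that width $2d+O(1)$ suffices if the first round is spent on filler tokens, and that width $(K+2)d+O(1)$ suffices with no lost round. Both constructions are exact at all lengths, use an ordinary additive position encoder, and allow residual connections and ReLU feed-forward layers. We then prove a tradeoff between width and warm-up length, which holds for any number of heads independent of the vocabulary. For the exact regret guarantee, it shows that width about $Kd$ is necessary without a warm-up, and that our warm-up has optimal length up to a constant factor.

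## 1 Introduction

Self-correction is a test-time scaling method in which a language model revises its answer after receiving feedback [Mad23]. Huang et al. [Hua25] gave it a representation theory. Their main result (Theorem 4.7) merges $K$ expert Transformers and one regret-minimizing Transformer into a single model. In each round, this model names an expert, answers as that expert would, and reads a reward. If the best expert is $\lambda$-suboptimal and the learner has simple regret $\mathrm{reg}(T)$, then the $T$-th response is $(\lambda+\mathrm{reg}(T))$-suboptimal. Two questions remain.

1. The merged model has width $O(Kd+\log N_{\max})$. Remark 4.5 of [Hua25] argues informally that neither term can be reduced in the simulations behind the theorem.

   *How wide must a self-correcting Transformer be?*

2. The theorem is restricted to attention-only models, and a generalized position encoder does the bookkeeping between rounds. Both restrictions are left as open problems in [Hua25].

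   *Can the construction handle feed-forward layers and use an ordinary position encoder?*

**Our Contributions.** We answer the second question affirmatively, and show that the answer to the first depends on whether the model may spend one round preparing.

**Proposition 1.1** (Informal statement of Theorems 3.3 and 3.4). *With an additive position encoder, at all lengths, and for experts with or without feed-forward layers, the last two rows below are achievable.*

| | Width | Depth | Regret in round $T$ |
|---|---|---|---|
| [Hua25] | $O(Kd+\log N_{\max})$ | $L+O(1)$ | $\lambda+\mathrm{reg}(T)$ |
| Theorem 3.3 | $2d+O(1)$ | $L+O(1)$ | $\lambda+\mathrm{reg}(T-1)$ |
| Theorem 3.4 | $(K+2)d+O(1)$ | $L+O(1)$ | $\lambda+\mathrm{reg}(T)$ |

*Proof Sketch.* For a query of length $n$, the narrow model first writes $Kn$ filler tokens. Each filler position fetches one query token and processes it as one expert would. Every position then serves a single expert, so all experts can share the same $d$ coordinates. As in [Hua25], unused heads are sent to an attention sink. A constant number of attention layers computes the bookkeeping.

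**Proposition 1.2** (Informal statement of Theorem 4.1). *Suppose a Transformer of width $D$ and depth $L'$ meets the regret guarantee after $m$ warm-up tokens, and its size parameters do not depend on the vocabulary. Then*
$$(n+m+K)\,D\,L'\ \ge\ Kd\,(L-2)(n-2d-1).$$

*Proof Sketch.* The guarantee forces the model to reproduce a mixture of the experts exactly. We vary the experts' attention temperature and apply Ax's theorem on exponentials of analytic functions. It implies that almost all differences of the experts' attention scores are rational combinations of the merged model's scores and a few further functions. These differences essentially determine the experts' hidden states, which are algebraically independent. Comparing transcendence degrees gives the inequality.

Complete proofs are in Appendix A.

## 2 Preliminaries

**Transformers.** Fix a precision $\epsilon\in(0,1)$. Following [Hua25], $\mathrm{Softmax}_\epsilon$ gives weight zero to every score more than $\log(1/\epsilon)$ below the maximum, and applies softmax to the remaining scores.

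**Definition 2.1** (Transformer). A Transformer of width $d$ and depth $L$, with $H$ heads, processes $v_1\cdots v_n$ by
$$
\begin{aligned}
X_i^{(1)}&=\theta(v_i)+P_i,\\
Y_i^{(l)}&=\rho X_i^{(l)}+\sum_{h=1}^H\sum_{j\le i}\mathrm{Softmax}_\epsilon\big(s_h^{(l)}(i,\cdot)\big)_j\,\mathbf V_h^{(l)}X_j^{(l)},\\
X_i^{(l+1)}&=Y_i^{(l)}+\mathbf W_2^{(l)}\,\mathrm{ReLU}\big(\mathbf W_1^{(l)}Y_i^{(l)}+\mathbf b^{(l)}\big).
\end{aligned}
$$
Here $\rho\in\{0,1\}$ and $s_h^{(l)}(i,j)=(\mathbf Q_h^{(l)}X_i^{(l)})^\top\mathbf K_h^{(l)}X_j^{(l)}$ for $j\le i$. The query, key and value matrices are $d\times d$. The next-token distribution $p_f(\cdot\mid v_1\cdots v_n)$ is $\mathrm{Softmax}_\epsilon$ of the logits $\vartheta(y)^\top X_n^{(L+1)}$.

The attention-only layers of [Hua25] have $\rho=0$ and $\mathbf W_2^{(l)}=0$. We apply the precision rule to the output as well. Exact simulation needs this convention, since otherwise tokens of the wrong kind always have positive probability.

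A *generalized position encoder* [Hua25] partitions the vocabulary into classes. It lets $X_i^{(1)}$ be any function of $\theta(v_i)$ and the classes of $v_1,\dots,v_i$. Our constructions do not need one, and our lower bound allows one.

**Self-correction.** There are three disjoint finite token sets:

- text tokens $\mathcal V$, containing $\mathrm{EOS}$ and at least one other token $\bullet$;
- actions $\mathcal A=\{\mathsf a_1,\dots,\mathsf a_K\}$;
- rewards $\mathcal V_0$, identified with real numbers.

The protocol is Algorithm 1 of [Hua25]. It starts from a query $q\in\mathcal V^n$ with $n\ge1$. In round $t$, the model samples an action $a^{(t)}$ and then a response $u^{(t)}$ ending at $\mathrm{EOS}$. The verifier then appends $r^{(t)}=r(q,u^{(t)})\in\mathcal V_0$. All tokens stay in the context.

**Definition 2.2** (Components and reference process). The *components* are experts $f_1,\dots,f_K$ over $\mathcal V$ and a learner $f_0$ with outputs in $\mathcal A$. They have width $d$, depth $L$ and $H$ heads. They share $\theta,\vartheta,\rho$ and a bounded sequence $(P_i)$. The experts reach $\mathrm{EOS}$ almost surely. In the *reference process*,
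$$a^{(t)}\sim p_{f_0}(\cdot\mid \mathrm{BOS},a^{(1)},r^{(1)},\dots,a^{(t-1)},r^{(t-1)}),$$
and if $a^{(t)}=\mathsf a_k$, then $u^{(t)}\sim f_k(\cdot\mid q)$ and $r^{(t)}=r(q,u^{(t)})$.

Shared embeddings are also assumed in [Hua25, Theorem 4.7], and boundedness is automatic under its length cap. The symbol $\mathrm{BOS}$ gives the learner an input in its first round.

Let $r_0(\mathsf a_k)=\mathbb E_{u\sim f_k(\cdot\mid q)}r(q,u)$ and $r^*=\max_u r(q,u)$. Let $\lambda$ and $\mathrm{reg}(T)$ be any numbers satisfying
$$r^*-\max_a r_0(a)\le\lambda,\qquad \max_a r_0(a)-\mathbb E\,r_0(a^{(T)})\le \mathrm{reg}(T)$$
in the reference process. Adding these inequalities shows that the reference process satisfies
$$r^*-\mathbb E\,r(q,u^{(T)})\le\lambda+\mathrm{reg}(T).\tag{1}$$

A *general-purpose Transformer of type* $(t_1,t_2)$ maps the components to one Transformer $\tilde f$ of width $t_1d+t_2$ and depth $L+O(1)$. The model $\tilde f$ does not depend on $q$ or $r$. The construction of [Hua25] has type $(O(K),O(\log N_{\max}))$. Below, every $O(1)$ is an absolute constant.

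## 3 Expressiveness under Self-Correction

### 3.1 General-purpose expressiveness

We use two building blocks. The first computes the bookkeeping, and the second runs several components in the same coordinates.

A *register* is a number $x_i$ attached to each position $i$ of a transcript. It may depend only on the pattern of text tokens, reward tokens and individual actions among $v_1,\dots,v_i$. Since $v_1\in\mathcal V$, the value $x_1$ is a constant. A register is *stored* if it occupies a coordinate of the hidden state.

Our position encoder stores
$$1,\quad \mathbb 1(i=1),\quad i,\quad i^2,\quad i^3,\quad \lceil i/K\rceil .$$
Our tokenizer stores the indicators of $\mathcal V,\mathcal A,\mathcal V_0$. It also stores $k$ and $k^2$ on $\mathsf a_k$, with zeros on other tokens.

**Proposition 3.1** (Register operations). *Given stored registers $x,y,\chi$, with $y$ integer-valued and $\chi$ Boolean, each operation below takes $O(1)$ attention layers, heads and auxiliary coordinates. Each is exact at all lengths and can preserve the other coordinates.*

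1. *Lookup: if $1\le y_i\le i$, read any linear function of the state at position $y_i$.*
2. *Gating: store $\mathbb 1(y_i\ge1)\,x_i$.*
3. *Last occurrence: store $\max\{j\le i:\chi_j=1\}$, or $0$ if the set is empty.*
4. *Counting: store $\sum_{j\le i}\chi_j$.*

Gating and linear combinations give integer comparisons, Boolean operations and definitions by cases. A pointer needed only at some positions can therefore be set to $1$ elsewhere.

A *lane* is a block of $d$ coordinates, initially holding uniformly bounded vectors $\mathbf x_i$. Assign to it a set $\mathcal K\subseteq\{0,\dots,K\}$ of components. Suppose we have nonnegative integers of two kinds:

- $\mathrm{off}_k(i)$ for $k\in\mathcal K$, linear in the registers stored at $i$;
- $\mathrm{pen}(i,j)$ for $j\le i$, bilinear in the registers stored at $i$ and $j$.

Call $i$ *$k$-active* if $\mathrm{off}_k(i)=0$, and let $J_i=\{j\le i:\mathrm{pen}(i,j)=0\}$.

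**Proposition 3.2** (Several components in one lane). *Assume the following.*

1. *No position is active for two components. If $i$ is $k$-active, then $i\in J_i$, and every $j\in J_i$ is $k$-active with $J_j=J_i\cap[j]$.*
2. *A sink position $z$ is active for no component. Its indicator is stored, $\mathbf x_z=0$, and $\mathrm{pen}(i,z)=1$ for $i\ge z$. If $|\mathcal K|>1$, all active positions come after $z$.*

*Then there are $L$ layers with $|\mathcal K|H+1$ heads after which the lane holds zero at $z$, and holds at each $k$-active $i$ the final state of $f_k$ on the input vectors $(\mathbf x_j)_{j\in J_i}$. The lane remains uniformly bounded.*

*If $|\mathcal K|=1$, assumption 2 and the conclusion about $z$ may be omitted. Several lanes can run in parallel and share the one extra head.*

### 3.2 General-purpose expressiveness with self-correction

Our main result has width independent of both the number of experts and the transcript length.

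**Theorem 3.3** (Self-correction at the width of two experts). *There is a general-purpose Transformer of type $(2,O(1))$ with the following property. The model $\tilde f$ has an additive position encoder and $(K+1)H+O(1)$ heads per layer. For every query of any length $n$ and every reward function:*

1. *its first action is $\mathsf a_1$ and its first response is $\bullet^{Kn}\,\mathrm{EOS}$;*
2. *rounds $2,3,\dots$ have exactly the joint law of rounds $1,2,\dots$ of the reference process.*

*In particular, for all $T\ge2$,*
$$r^*-\mathbb E\,r(q,u^{(T)})\le\lambda+\mathrm{reg}(T-1).$$

Without a warm-up, we retain the original regret bound and still remove the dependence on length and the generalized encoder.

**Theorem 3.4** (Self-correction without a warm-up). *There is a general-purpose Transformer of type $(K+2,O(1))$ whose model $\tilde f$ has an additive position encoder and $(K+1)H+O(1)$ heads per layer. For every query and reward function, its transcript has exactly the law of the reference process. In particular, (1) holds for all $T\ge1$.*

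**Remark 3.5.** Suppose expert $k$ has its own vocabulary $\mathcal V_k\subseteq\mathcal V$, containing the query tokens and $\mathrm{EOS}$. We can store an indicator for each expert and use it in the output mask of Appendix A.3. This adds $O(K)$ coordinates and heads. Theorem 3.3 then has width $2d+O(K)$, and Theorem 3.4 has type $(O(K),O(1))$.

If the components themselves use a bounded generalized encoder, both theorems hold with a generalized encoder for $\tilde f$. That encoder supplies the components' input vectors directly, and filler positions fetch theirs from the query.

## 4 Separation between Self-Correction with and without Warm-up

A *warm-up of length $m$* is a string $\omega(q)$ of at most $m$ tokens inserted after the query. It may depend arbitrarily on the query and the components, but not on the reward function.

Call $\tilde f$ *competitive on length $n$ after $\omega$* if the following holds for every $q\in\mathcal V^n$ and every $\{0,1\}$-valued reward. Started from $q\,\omega(q)$, the model emits an action in $\mathcal A$ and then a response $u$ with
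$$r^*-\mathbb E\,r(q,u)\le\lambda+\mathrm{reg}(1),$$
where $\lambda$ and $\mathrm{reg}(1)$ take their smallest valid values.

Theorem 3.4 gives a competitive model with $m=0$. Theorem 3.3 gives one with $m=Kn+3$, because its model ignores the value of the first reward token.

**Theorem 4.1** (Width and warm-up tradeoff). *Let $K,D,L',H'\ge1$, $d\ge2$, $L\ge3$, $n\ge2d+2$ and $m\ge0$ be integers such that*
$$(n+m+K)\,D\,L'<Kd\,(L-2)(n-2d-1).\tag{2}$$
*Then there are a finite vocabulary and attention-only, single-head components of width $d$ and depth $L$ with the following property. No Transformer of width $D$ and depth $L'$, with at most $H'$ heads and $H'$ feed-forward neurons per layer, is competitive on length $n$ after a warm-up of length $m$. This remains true if it may use a generalized position encoder with at most $H'$ classes.*

The bound $H'$ does not appear in (2). It affects only the size of the hard vocabulary. For constructions of depth $L+c$ whose size parameters do not depend on the vocabulary, we obtain two consequences.

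- **No warm-up.** Taking $m=0$ and $n\to\infty$, a width that works at all lengths must satisfy
$$D\ge Kd\,\frac{L-2}{L+c}.$$
Thus Theorem 3.4 is optimal up to a factor $1+o(1)$ as $K,L\to\infty$.
- **Width $O(d)$.** For $n\ge4d+2$ and constant $c$, we need $n+m+K=\Omega(Kn)$. Once $K$ and $n$ exceed a constant, the warm-up in Theorem 3.3 therefore has optimal length up to a constant factor.

## 5 Related Works

**Theories of Transformers and self-correction.** The protocol, the notion of type, and the use of attention sinks [Xia24] to switch off experts come from [Hua25]. We know of no later improvement to its width bound. Theorem 3.4 retains its parallel stacking of models, a device also used in [Bai23]. Constructions of particular online learners appear in [Lin24, Ana26].

Proposition 3.1 adapts standard tools. Arithmetic addressing of positions appears in [Pér21, Bar24], and counting through a reciprocal appears in [Wei21].

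**Filler tokens.** Pause and filler tokens were studied in [Goy24, Pfa24]. The circuit classes expressible with padding are analyzed in [MS25, LK25, Sve26], and [Sve26] asks how far width can substitute for padding. Our results determine this tradeoff at its two endpoints for one exact simulation problem.

**Lower bounds.** Communication arguments [San23, Che24] bound quantities involving width, head count and numerical precision together. Kozachinskiy [Koz24] treats one layer at infinite precision. Saha et al. [Sah26] prove direct-sum lower bounds on the time needed to evaluate many heads. Liu et al. [Liu26] bound the width of fixed universal simulators that reproduce the target's attention matrices. Theorem 4.1 constrains only output probabilities and permits arbitrary real weights. Its main external input is Ax's theorem [Ax71], and its use of differentials follows that work.

## 6 Discussions

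The width needed for exact self-correction is about $Kd$ if the first response must already be competitive, and at most $2d+O(1)$ after one warm-up round. Neither case needs a width that grows with the context or a generalized position encoder.

Some limitations remain. We keep the real arithmetic and truncated softmax of [Hua25], and we do not treat layer normalization. Our positional coordinates grow polynomially, so writing them down at length $N$ still takes $O(\log N)$ bits. The number of heads remains linear in $K$. The lower bound concerns the exact guarantee in the first round after the warm-up. It does not exclude narrower models that incur a small additional regret.

## A Proofs

Fix $C>\log(1/\epsilon)$. A score at least $C$ below the maximum receives weight exactly zero.

### A.1 Proof of Proposition 3.1

The score $Cj$ selects $j=i$. One head can therefore apply any linear map to the current state. For either value of $\rho$, this head can preserve, erase or linearly update any coordinates.

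**Lookup.** The bilinear score $C(2y_ij-j^2)=C(y_i^2-(j-y_i)^2)$ selects $j=y_i$.

**Gating.** The score $C(2y_i-1)j$ selects $j=i$ if $y_i\ge1$, and $j=1$ otherwise. Use the value $x_j-x_1\mathbb 1(j=1)$, which is linear because $x_1$ is a constant. The output is correct for $i>1$. Adding a constant multiple of $\mathbb 1(i=1)$ corrects position $1$.

**Last occurrence.** Store $\chi_jj$ by gating. Then use score $C\chi_jj$ and value $\chi_jj$.

**Counting.** We may assume $\chi_1=1$. Otherwise, count $\chi_j+\mathbb 1(j=1)$ and subtract one. Let $c_i=\sum_{j\le i}\chi_j\in[i]$. A head with score $C\chi_j$ and value $\mathbb 1(j=1)$ returns $1/c_i$.

In the next layer, use score $C(3j^2-2j^3/c_i)$ and value $j$. For positive integers $j\ne c$,
$$c^2-\Big(3j^2-\frac{2j^3}{c}\Big)=\frac{(c-j)^2(c+2j)}{c}\ge1 .$$
The head therefore selects $j=c_i$ and returns $c_i$. ∎

### A.2 Proof of Proposition 3.2

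Use the components' value of $\rho$, and one head to preserve coordinates outside the lanes. In layer $l$, include a copy of each layer-$l$ head of each $f_k$, $k\in\mathcal K$, acting on the lane. Add to its score the bilinear term
$$M\big(-\mathrm{pen}(i,j)+2\,\mathrm{off}_k(i)\,\mathbb 1(j=z)\big).\tag{3}$$
Include also each layer-$l$ neuron of $f_k$, with $M\,\mathrm{off}_k(i)$ subtracted from its pre-activation. If there is no sink, omit the second term in (3).

Attention forms convex combinations, and lowering a pre-activation cannot increase its ReLU. By induction on layers, the lane is bounded independently of the transcript and of $M\ge0$. Let $B$ bound the absolute values of all unmodified scores and pre-activations, and take $M=2B+C$.

We prove by induction on layers that the lane is zero at $z$ and agrees with $f_k$ at every $k$-active position. Both statements hold initially.

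Suppose $i\ge z$ and $\mathrm{off}_k(i)\ge1$. Then (3) is at least $M$ at $j=z$ and at most zero elsewhere. Each head of $f_k$ attends only to $z$ and outputs zero. Each neuron of $f_k$ also outputs zero. In particular, the lane stays zero at $z$.

Suppose $i$ is $k$-active. Then (3) is zero on $J_i$ and at most $-M$ elsewhere. Each head of $f_k$ thus applies $\mathrm{Softmax}_\epsilon$ to its unmodified scores on $J_i$. By assumption 1 and induction, those positions hold the states of $f_k$ on $(\mathbf x_j)_{j\in J_i}$. The neurons of $f_k$ are unmodified, and all other components contribute zero by the preceding paragraph. Hence the lane undergoes exactly the update of $f_k$.

Different lanes use separate heads and neurons, and share only the unchanged registers. They can therefore run in parallel. ∎

### A.3 Proof of Theorem 3.3

The initial state has a block holding $\theta(v_i)$, a block holding $P_i$, and $O(1)$ registers. We verify the next-token distributions on prefixes of transcripts of the form
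$$q\ \ \mathsf a_1\ \bullet^{Kn}\ \mathrm{EOS}\ \ r^{(1)}\ \ a^{(2)}u^{(2)}r^{(2)}\ \ a^{(3)}u^{(3)}r^{(3)}\cdots .$$
The distributions obtained will keep the transcript in this form.

**Bookkeeping.** Store the position $\ell_i$ of the last action up to $i$, with $\ell_i=0$ on the query. Counting positions with $\ell_j=0$ gives $\min(i,n)$. Thus query positions are recognized, and $n$ is available at every later position.

Set $z=n+1$ and $i_0=z+Kn+2$, the position of $r^{(1)}$. We distinguish four kinds of position.

- *Slot $(j,k)$*, for $j\in[n]$ and $k\in[K]$, is position $z+K(j-1)+k$.
- *Learner positions* are positions $i\ge i_0$ holding an action or a reward.
- *Response positions* are positions $i>i_0$ holding a text token.
- All remaining positions are *idle*.

Write $\mathrm{slot}_i,\mathrm{lrn}_i,\mathrm{resp}_i,\mathrm{idle}_i$ for their indicators. Define a label $\kappa_i$ and two pointers $\xi_i,\pi_i\in[i]$ as follows.

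| Position $i$ | $\kappa_i$ | $\xi_i$ | $\pi_i$ |
|---|---|---|---|
| slot $(j,k)$ | $k$ | $j$ | $j$ |
| learner | $0$ | $z$ if $i=i_0$, otherwise $i$ | $\sum_{j\le i}\mathrm{lrn}_j$ |
| response | index of the action at $\ell_i$ | $i$ | $n+i-\ell_i$ |
| idle | $-1$ | $i$ | $1$ |

These registers, and $\kappa_i^2$, take $O(1)$ operations from Proposition 3.1. At a slot, $j=\lceil(i-z)/K\rceil$ is read at position $i-z$. Then $k=i-z-K(j-1)$, and $k^2$ is read at position $k$. At a response position, the label and its square are read at $\ell_i$.

**Loading.** Using two lookups, overwrite the first block with
$$\mathbf x_i=\theta(v_{\xi_i})+P_{\pi_i}+\mathbb 1(i=i_0)\big(\theta(\mathrm{BOS})-\theta(\mathsf a_1)\big)-\mathbb 1(i=z)\big(\theta(\mathsf a_1)+P_1\big).$$
These vectors are bounded, and $\mathbf x_z=0$. The slots labeled $k$, followed by any one response labeled $k$, hold the input vectors of $f_k$ on the query followed by that response. The learner positions hold the input vectors of $f_0$ on $\mathrm{BOS},a^{(2)},r^{(2)},\dots$.

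**Simulation.** Use the first block as a lane for all $K+1$ components. Take $\mathrm{off}_k(i)=(\kappa_i-k)^2$ and
$$\mathrm{pen}(i,j)=(\mathrm{slot}_j+\mathrm{lrn}_j)(\kappa_i-\kappa_j)^2+\mathrm{resp}_j(\ell_i-\ell_j+1-\mathrm{resp}_i)+\mathrm{idle}_j .$$
This is a nonnegative integer for $j\le i$. It is bilinear once we store, by gating, the products of the indicators at $j$ with $\kappa_j$, $\kappa_j^2$ and $\ell_j$. Its zero set $J_i$ consists of:

- the slots up to $i$ with the same label, if $i$ is a slot;
- the learner positions up to $i$, if $i$ is a learner position;
- all slots labeled $\kappa_i$ and the current response up to $i$, if $i$ is a response position.

The position $z$ is idle, has penalty $1$, and precedes every active position. Proposition 3.2 therefore applies.

**Output.** One more lookup replaces the lane at $i$ by the lane at slot $(n,k)$ if $i>i_0$ and $v_i=\mathsf a_k$. At other positions it reads position $i$ itself.

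From $i_0$ onward, a reward position now holds the learner's final state. An action position holds the selected expert's final state on $q$. A response position holds that expert's final state on $q$ followed by the current partial response.

Let the allowed next tokens be
$$
\mathcal L_i=\begin{cases}
\{\mathsf a_1\}&i\le n,\\
\{\bullet\}&z\le i<z+Kn,\\
\{\mathrm{EOS}\}&i=z+Kn,\\
\mathcal A&v_i\in\mathcal V_0,\\
\mathcal V&\text{otherwise.}
\end{cases}
$$
Store the five case indicators. Extend the output features so that the logit of $y$ is
$$\vartheta(y)^\top(\text{lane at }i)+M'\,\mathbb 1(y\in\mathcal L_i).$$
The first term is uniformly bounded. For a large constant $M'$, tokens outside $\mathcal L_i$ have probability zero, and logit differences within $\mathcal L_i$ are unchanged.

The model therefore emits the stated warm-up and then samples every token with its conditional law in the reference process. The regret bound follows from (1). We used $2d+O(1)$ coordinates, $L+O(1)$ layers, and $(K+1)H+O(1)$ heads per layer. ∎

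### A.4 Proof of Theorem 3.4

Use lanes $0,\dots,K$, one per component, and one further block holding $P_i$. On text tokens, the tokenizer writes $\theta(\mathrm{BOS})$ in lane $0$ and $\theta(v)$ in the other lanes. On actions and rewards, it writes $\theta(v)$ in lane $0$ and zero in the other lanes.

Compute $\ell_i$ and $z=n+1$ as above. Let $\chi_i=\mathbb 1(v_i\notin\mathcal V)$, and let $\mathrm{resp}_i$ indicate text tokens after the query.

**Expert lanes.** Add $P_{\pi_i}-\chi_iP_1$ to each expert lane. Here $\pi_i=i$ on the query, $\pi_i=n+i-\ell_i$ on responses, and $\pi_i=1$ otherwise. These lanes are zero at $z$. Apply Proposition 3.2 with sink $z$ and
$$\mathrm{off}(i)=\chi_i,\qquad \mathrm{pen}(i,j)=\mathrm{resp}_j(\ell_i-\ell_j)+\chi_j .$$
For active $i$, the set $J_i$ consists of the query and the current response, up to $i$.

**Learner lane.** Add $P_{c_i}$, where $c_i=1+\sum_{j\le i}\chi_j$. Apply Proposition 3.2 without a sink, with
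$$\mathrm{off}(i)=1-\chi_i-\mathbb 1(i=1),\qquad \mathrm{pen}(i,j)=\mathrm{off}(j).$$
Position $1$ plays the role of $\mathrm{BOS}$. Its final vector in this lane is a constant $\mathbf h$.

**Output.** Let $\kappa_i$ be the index of the last action at action and response positions, and $0$ elsewhere. Let $o_i=n$ at action positions and $o_i=i$ elsewhere, so that $o_i\ne z$.

Erase the positional block and use it for the output. For each $k\in[K]$, a head copies lane $k$ into it using the score
$$C\Big(-\mathbb 1(j\ne z)(j-o_i)^2+\mathbb 1(j=z)\big(2(\kappa_i-k)^2-1\big)\Big).$$
All these scores are bilinear in the same $O(1)$ registers.

For $i\ge z$, head $k$ reads position $o_i$ if $\kappa_i=k$, and otherwise reads zero at $z$. For $i<z$, it reads position $i$. One more head subtracts the sum of the expert lanes at $\min(i,z)$. This cancels their contribution on the query and changes nothing afterwards.

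Finally, add lane $0$, read at position $i$ if $v_i\in\mathcal V_0$ and at position $1$ otherwise. Subtract $\mathbb 1(\kappa_i\ge1)\mathbf h$.

The output block now holds the learner's state at query and reward positions, and the selected expert's state elsewhere. Mask the logits to $\mathcal A$ and $\mathcal V$, respectively, as in Appendix A.3. All next-token laws then agree with the reference process, and the size bounds follow from the construction. ∎

### A.5 Proof of Theorem 4.1

We first prove an algebraic lemma. Its fields lie in the field of meromorphic functions of a real variable $\tau$ on an open interval. For a set $S$ of functions, write $e^S=\{e^s:s\in S\}$.

Call a real rational function $R(t_1,\dots,t_k)$ *essential* if $t_1\partial_1R,\dots,t_k\partial_kR$ are linearly independent over $\mathbb R$.

**Lemma A.1** (Transfer of exponents). *Let $S$ be a nonempty finite set of analytic functions, linearly independent over $\mathbb Q$ modulo constants, with $S\subset\mathbb R(\tau,e^S)$. Then $e^S$ is algebraically independent over $\mathbb R(\tau)$.*

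*Let $w$ be a tuple of at most $\nu$ analytic functions, and let $S'$ be a finite set of analytic functions with*
$$S'\subset F:=\mathbb R(\tau,w,e^{S'}).$$
*Put $\Lambda'=\mathbb R+\mathrm{span}_{\mathbb Q}S'$. Suppose the sets $S_b\subseteq S$ are pairwise disjoint, and $R_b(e^{S_b})\in F$ for essential rational functions $R_b$. After deleting at most $\nu$ indices $b$, the union of the remaining $S_b$ spans a $\mathbb Q$-space of dimension at most $\nu$ modulo $\Lambda'$.*

*Proof.* By Claim A.4, the field $\mathbb R(\tau,e^S)$ has transcendence degree at least $|S|+1$ over $\mathbb R$. This proves the first assertion.

Put $\Lambda=\Lambda'+\mathrm{span}_{\mathbb Q}S$ and $E=F(e^S)$. Let $g=\dim_{\mathbb Q}\Lambda/\Lambda'$ and $g'=\dim_{\mathbb Q}\Lambda'/\mathbb R$.

The field $E$ contains $S\cup S'$ and their exponentials, so Claim A.4 gives $\mathrm{trdeg}_{\mathbb R}E\ge g+g'+1$. Every element of $e^{S'}$ is algebraic over the field generated by the exponentials of a basis of $\Lambda'/\mathbb R$. Hence $\mathrm{trdeg}_{\mathbb R}F\le1+\nu+g'$. By Claim A.6,
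$$\dim_E\Omega_{E/F}\ge g-\nu .$$

Define an $E$-linear map
$$\Psi:E\otimes_{\mathbb Q}(\Lambda/\Lambda')\to\Omega_{E/F},\qquad 1\otimes[s]\mapsto \frac{\mathrm d(e^s)}{e^s}\quad(s\in S).$$
It is well defined: if a rational combination of $S$ lies in $\Lambda'$, then a positive integer power of its exponential lies in $F$. It is surjective because $e^S$ generates $E$ over $F$. Thus $\dim_E\ker\Psi\le\nu$.

For each $b$, set
$$v_b=\sum_{s\in S_b}(t_s\partial_sR_b)(e^{S_b})\otimes[s].$$
The chain rule gives $\Psi(v_b)=\mathrm d\big(R_b(e^{S_b})\big)=0$. Choose indices $B_0$ whose vectors form a basis of $N=\mathrm{span}_E\{v_b\}$. Then $|B_0|=\dim N\le\nu$.

Let $E_0=\mathbb R(e^{S_b}:b\in B_0)$. In a rational basis of $\Lambda/\Lambda'$, the chosen vectors have coordinates in $E_0$. So $N$ is the common kernel of linear forms $\varphi$ with coefficients in $E_0$. For any such form and any $b\notin B_0$,
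$$0=\varphi(v_b)=\sum_{s\in S_b}(t_s\partial_sR_b)(e^{S_b})\,\varphi(1\otimes[s]).$$

The set $e^{S_b}$ is algebraically independent over $E_0$. The functions $t_s\partial_sR_b$ remain linearly independent over $E_0$, as one sees by clearing denominators and comparing coefficients. Therefore $\varphi(1\otimes[s])=0$ for every $s\in S_b$. All these vectors $1\otimes[s]$ lie in $N$, so their rational span has dimension at most $\nu$. ∎

**The hard instance.** Let $p\ge n$ be a prime, to be chosen large, and let $\mathcal V=([n]\times\mathbb F_p)\cup\{\mathrm{EOS}\}$. For $b=(b_0,b_1)\in\mathbb F_p^2$, let $q_b$ be the query whose $i$-th token is $(i,b_0+b_1i)$. There are $p^2$ such queries, and any two share at most one token.

Choose embeddings $\theta(v)\in\mathbb R^d$ for $v\in[n]\times\mathbb F_p$, and numbers $c_{k,l}$ for $k\in[K]$ and $l\in[L]$. Take all embedding coordinates and all $c_{k,l}$ to be jointly algebraically independent over $\mathbb Q$, with $\|\theta(v)\|<\log(1/\epsilon)$.

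Set all other embeddings and all $P_i$ to zero. Let $\vartheta(\mathrm{EOS})=e_1$, and let all other output features be zero. In particular, the learner chooses actions uniformly.

Define the nondegenerate bilinear form
$$\beta(x,x')=x^\top x'+x_1x'_2 .$$
Layer $l$ of expert $k$ has one head, with value matrix $I$ and score
$$s^{(l)}_{ij}=\tau c_{k,l}\,\beta(X_i^{(l)},X_j^{(l)}).$$
All states lie in the convex hull of the embeddings. Hence, for $\tau$ in some interval $(0,\tau_0)$, nothing is truncated and the experts stop almost surely. The untruncated formulas are analytic for all real $\tau$.

For expert $k$ on query $q_b$, let $o_{k,b}=e_1^\top X_n^{(L+1)}$. Let $S_{k,b}$ consist of the score differences
$$\sigma^{(l)}_{ij}=s^{(l)}_{ij}-s^{(l)}_{ii}\qquad(j<i),$$
taking all rows $i$ when $l<L$, and only $i=n$ when $l=L$. Let $S$ be the family of all these differences and all $o_{k,b}$.

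Write $t^{(l)}_{ij}=e^{\sigma^{(l)}_{ij}}$ and $t^{(l)}_{ii}=1$. The attention weights are
$$A^{(l)}_{ij}=\frac{t^{(l)}_{ij}}{\sum_{j'\le i}t^{(l)}_{ij'}}.\tag{4}$$
Thus $o_{k,b}$ is a rational function of $e^{S_{k,b}}$, and $S\subset\mathbb R(\tau,e^S)$. When a query is fixed, we write $x_1,\dots,x_n$ for its embeddings.

**Lemma A.2.** *The family $S$ is linearly independent over $\mathbb Q$ modulo constants on every open interval.*

*Proof.* By analyticity, a relation on an interval extends to $\mathbb R$. Differentiate it at $\tau=0$.

At $\tau=0$, every attention matrix equals the invertible rational matrix $U$ with $U_{ij}=\mathbb 1(j\le i)/i$. The layer-$l$ states are the rows $y_i$ of $U^{l-1}x$, where $x$ has rows $x_i$. The derivative of $\sigma^{(l)}_{ij}$ is
$$c_{k,l}\big(\beta(y_i,y_j)-\beta(y_i,y_i)\big).$$
The derivative of $o_{k,b}$ is a polynomial with rational coefficients, homogeneous cubic in the embeddings and linear in $c_{k,1},\dots,c_{k,L}$. By algebraic independence, the differentiated relation is a polynomial identity. We may separate it by degree and by $c_{k,l}$.

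*Quadratic terms.* Fix $k,l$ and put $W=U^{l-1}$. Query $b$ contributes
$$\sum_{i,j}\Gamma_{ij}\beta(y_i,y_j)=\sum_{i,j}(W^\top\Gamma W)_{ij}\,\beta(x_i,x_j).$$
Here $\Gamma$ is lower triangular, and its entries below the diagonal are the coefficients of the $\sigma^{(l)}_{ij}$ in the relation.

For $i\ne j$, the monomial $x_{i,1}x_{j,2}$ occurs only in $\beta(x_i,x_j)$ and only for this query. So $W^\top\Gamma W$ is diagonal. Then $\Gamma$ is symmetric and hence diagonal. All score coefficients vanish.

*Cubic terms.* Fix $k$ and put $W=U^{L-1}$. The coefficient of $c_{k,L}$ in $o'_{k,b}(0)$ is the covariance of $\beta(y_n,y_j)$ and $y_{j,1}$, for uniform $j\in[n]$. Setting all embedding coordinates except the first to zero gives the cubic
$$\Phi(\zeta)=(W\zeta)_n\,\mathrm{Var}_j\big((W\zeta)_j\big),\qquad\zeta\in\mathbb R^n.$$

The matrix $W$ is stochastic and lower triangular, with positive diagonal. Thus $\Phi(e_i)\ge0$ for all $i$, $\Phi(e_n)>0$, and $\Phi(1,\dots,1)=0$. It follows that $\Phi$ is not a linear combination of the pure cubes $\zeta_i^3$.

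So $\Phi$ has a monomial involving at least two tokens of $q_b$. No other query contributes this monomial, and the coefficient of $o_{k,b}$ vanishes too. ∎

**Lemma A.3.** *The rational function expressing $o_{k,b}$ in terms of $e^{S_{k,b}}$ is essential.*

*Proof.* The function is $R=e_n^\top A^{(L)}\cdots A^{(1)}xe_1$. Suppose it is annihilated by
$$\delta=\sum\gamma^{(l)}_{ij}\,t^{(l)}_{ij}\frac{\partial}{\partial t^{(l)}_{ij}}$$
for real coefficients $\gamma^{(l)}_{ij}$. Put $\gamma^{(l)}_{ii}=0$. By (4),
$$\delta A^{(l)}_{ij}=A^{(l)}_{ij}\Big(\gamma^{(l)}_{ij}-\sum_{j'\le i}A^{(l)}_{ij'}\gamma^{(l)}_{ij'}\Big).$$

Thus $\delta R$ is a polynomial in the attention weights. As the variables $t$ range over positive reals, the rows range independently over the interiors of their probability simplices. By continuity, $\delta R$ also vanishes on the boundaries.

Fix a variable $t^{(l)}_{ij}$. Let row $i$ of $A^{(l)}$ be $(e_i+e_j)/2$. If $l<L$, let row $n$ of $A^{(L)}$ be $e_i$. Take all other rows from the identity matrix. Rows that are point masses have zero variation, so
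$$0=\delta R=\tfrac14\gamma^{(l)}_{ij}(x_{j,1}-x_{i,1}).$$
The first coordinates are distinct, so $\gamma^{(l)}_{ij}=0$. ∎

We now prove the theorem. Suppose that for every $\tau\in(0,\tau_0)$ some model of the stated size is competitive after some warm-up of length $m$.

**Step 1: The model reproduces the mixture.** The learner is uniform, so competitiveness says
$$\mathbb E\,r(q,u)\ge\frac1K\sum_kr_0(\mathsf a_k).$$
Apply this to the reward $\mathbb 1(u=\mathrm{EOS})$ and to its complement. For every $b$, writing $\omega_b=\omega(q_b)$, we obtain
$$\sum_{a\in\mathcal A}p_{\tilde f}(a\mid q_b\omega_b)\,p_{\tilde f}(\mathrm{EOS}\mid q_b\omega_ba)=\frac1K\sum_{k=1}^K\frac{e^{o_{k,b}}}{np+e^{o_{k,b}}}.\tag{5}$$

**Step 2: Its parameters can be taken analytic in $\tau$.** Let $w$ list the model's layer weights, its output features, and its input vectors for every token and every class pattern of length at most $n+m+1$. The number of patterns does not depend on $p$, and the vocabulary has size $O(p)$. Hence $w\in\mathbb R^\nu$ with $\nu=O(p)$. In this proof, implied constants may depend on all parameters of the theorem.

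Record the following discrete data:

- the architecture, the encoder's partition, and the strings $\omega_b$;
- the support of every softmax used in (5);
- whether each ReLU used in (5) is active.

There are finitely many possibilities, so one occurs for uncountably many $\tau$. Freeze these choices. The left side of (5) becomes an analytic function on all of $\mathbb R^\nu$.

The frozen equations define a real-analytic set of pairs $(\tau,w)$ with uncountable projection to the $\tau$-axis. By Claim A.5, it contains a connected analytic submanifold on which $\tau$ is nonconstant. At some point of this submanifold, $\mathrm d\tau\ne0$. The implicit function theorem gives an analytic curve $w(\tau)$ satisfying the frozen equations on an open interval. From now on, we use only this frozen computation.

Let $S'$ be the set of all its attention scores and output logits. Define $F$ and $\Lambda'$ as in Lemma A.1. Its hidden states and probabilities are rational functions of $w$ and $e^{S'}$. Hence $S'\subset F$, and the right side of (5) lies in $F$.

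**Step 3: Its scores determine almost all expert score differences.** The function $K^{-1}\sum_kt_k/(np+t_k)$ is essential. Apply Lemma A.1, using Lemma A.2 and the blocks $\{o_{1,b},\dots,o_{K,b}\}$. After deleting at most $\nu$ queries, all remaining $o_{k,b}$ lie in the sum of $\Lambda'$ and the rational span of at most $\nu$ of them.

Append these at most $\nu$ functions to $w$. Every remaining $o_{k,b}$ lies in the enlarged field $F$. By Lemma A.3, we can apply Lemma A.1 again, with blocks $S_{k,b}$ and parameter bound $2\nu$.

We obtain a set $G$ of pairs $(k,b)$ and a set $Z$ of at most $2\nu$ functions such that
$$|G|\ge Kp^2-(K+2)\nu,\qquad S_{k,b}\subset\Lambda'+\mathrm{span}_{\mathbb Q}Z\quad\text{for all }(k,b)\in G.\tag{6}$$

**Step 4: The expert states are algebraically independent.** By Lemma A.1 and (4), the weights $A^{(l)}_{ij}$ with $j<i$ and $l<L$ are algebraically independent over $\mathbb R$, jointly over all $(k,b)$. The states are polynomials in these weights:
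$$X_i^{(l+1)}=X_i^{(l)}+\sum_{j<i}A^{(l)}_{ij}\big(X_j^{(l)}-X_i^{(l)}\big).$$

Evaluate the differential of this polynomial map where every attention matrix is the identity. There $X_i^{(l)}=x_i$, and
$$\mathrm dX_i^{(l+1)}-\mathrm dX_i^{(l)}=\sum_{j<i}(x_j-x_i)\,\mathrm dA^{(l)}_{ij}.$$
For $i\ge d+1$, the vectors $x_j-x_i$ with $j<i$ span $\mathbb R^d$. These increments can therefore be prescribed independently.

By Claim A.6, the coordinates of the states
$$X_i^{(l)},\qquad 2\le l\le L-1,\quad d+1\le i\le n,\quad (k,b)\in G,\tag{7}$$
are algebraically independent over $\mathbb R$. There are $|G|(L-2)d(n-d)$ of them.

Also, $\det(X_2^{(l)}-X_1^{(l)},\dots,X_{d+1}^{(l)}-X_1^{(l)})$ is a polynomial in the attention weights that is nonzero at the identity matrices. By their algebraic independence, it is a nonzero function of $\tau$.

**Step 5: Compare transcendence degrees.** Let $F_*$ be generated over $\mathbb R$ by:

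- $\tau$, the original tuple $w$, and $Z$;
- the outputs of all $L'$ layers of $\tilde f$, at the at most $n+m+K$ positions used for each query in (5);
- the expert states $X_j^{(l)}$ with $j\le d+1$, $2\le l\le L-1$ and $(k,b)\in G$.

Counting generators gives
$$\mathrm{trdeg}_{\mathbb R}F_*\le1+3\nu+p^2(n+m+K)DL'+|G|(L-2)d(d+1).\tag{8}$$

The scores and logits of $\tilde f$ are polynomials in its parameters and hidden states. Thus $S'\subset F_*$, and (6) gives $S_{k,b}\subset F_*$ for $(k,b)\in G$. For $i\ge d+2$ and $2\le l\le L-1$,
$$\sigma^{(l)}_{ij}-\sigma^{(l)}_{i1}=\tau c_{k,l}\,\beta\big(X_i^{(l)},X_j^{(l)}-X_1^{(l)}\big),\qquad j=2,\dots,d+1 .$$
By Step 4, this is an invertible linear system for $X_i^{(l)}$ over $F_*$. So $F_*$ contains every coordinate in (7). Combining this with (6) and (8),
$$\big(Kp^2-(K+2)\nu\big)(L-2)d(n-2d-1)\le1+3\nu+p^2(n+m+K)DL'.$$

Since $\nu=O(p)$, this contradicts (2) for every sufficiently large prime $p$. For such a prime, some $\tau\in(0,\tau_0)$ therefore gives components that admit no competitive model of the stated size. ∎

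### A.6 Technical Claims

**Claim A.4** (Ax's theorem; a special case of [Ax71, Theorem 3]). Let $y_1,\dots,y_k$, with $k\ge1$, be real-analytic functions on an open interval. If they are linearly independent over $\mathbb Q$ modulo constants, then
$$\mathrm{trdeg}_{\mathbb R}\,\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+1 .$$

**Claim A.5** (Analytic stratification; see [BM88, Section 2]). The common zero set of finitely many real-analytic functions on $\mathbb R^N$ is a countable union of connected real-analytic submanifolds.

**Claim A.6** (Standard facts on differentials). For a finitely generated field extension $E/F$ in characteristic zero, the space $\Omega_{E/F}$ of Kähler differentials has dimension $\mathrm{trdeg}_FE$ over $E$. Real polynomials whose Jacobian has full row rank at some point are algebraically independent over $\mathbb R$.
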